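# Is gradient equilibrium harder than regret minimization when only the loss is observed?

Claude

*Autonomous unpublished manuscript*

Lee et al. (2026) proved that gradient equilibrium (GEQ) and regret minimization (RM) reduce to one another with no loss in rate. Both of their learners see gradients. We ask whether the equivalence survives under *bandit feedback*, where the learner sees only the loss it incurs, and so cannot see its own GEQ error. Convex RM is known to keep its $\sqrt T$ rate, up to a logarithm. We show that GEQ does not. For Lipschitz restorative losses, $d\ge2$, and $T\ge d^2$, the minimax GEQ error is

$$\Theta\big(d^{2/3}T^{2/3}\big)\ \text{ in general,}\qquad\text{and}\qquad \Theta\big(d^{4/5}T^{3/5}\big)\ \text{ for smooth losses.}$$

The upper bounds allow nonconvex losses chosen adaptively, while the lower bounds use i.i.d. convex losses. They match up to universal constants at every level of smoothness. We also determine how the error depends on the learner's distance from the origin: an optimal learner must play polynomially far outside the restorativity radius. These results, collected in Theorems 6 and 7, answer the question in the title affirmatively.

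## 1 Preliminaries

Norms are Euclidean, and $\mathbb B(r)$ is the closed ball of radius $r$ about the origin.

### 1.1 Regret minimization

In an RM problem, a learner picks $z_t$ from a compact convex set $\mathcal Z$ and faces a convex loss $\ell_t$. Its error is

$$\Phi_R=\sum_{t=1}^T\ell_t(z_t)-\min_{z\in\mathcal Z}\sum_{t=1}^T\ell_t(z).$$

The feedback is $\nabla\ell_t(z_t)$ in ordinary RM, and $\ell_t(z_t)$ in *bandit RM*. We call an ordinary RM algorithm $\mathcal A_R$ on $\mathbb B(1)$ *norm-adaptive* if, on every sequence of linear losses $\langle g_t,\cdot\rangle$,

$$\Phi_R=\sum_{t=1}^T\langle g_t,z_t\rangle+\Big\|\sum_{t=1}^Tg_t\Big\|\le3\Big(\sum_{t=1}^T\|g_t\|^2\Big)^{1/2}.\tag{1}$$

### 1.2 Bandit gradient equilibrium

Fix $L,h>0$ and $\kappa\in[1,\infty]$. Let $\mathcal L(L,h,\kappa)$ consist of the differentiable losses $\ell:\mathbb R^d\to\mathbb R$ that are:

- *Lipschitz:* $\|\nabla\ell(\theta)\|\le L$ for all $\theta$;
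- *restorative:* $\langle\nabla\ell(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge h$;
- *normalized:* $|\ell(0)|\le Lh$;
- *smooth:* $\nabla\ell$ is $(\kappa L/h)$-Lipschitz, with no requirement when $\kappa=\infty$.

We normalize because an added constant changes the feedback without changing the gradients. The normalization is automatic when $\min\ell=0$, since a restorative loss has a minimizer in $\mathbb B(h)$.

Each round $t=1,\dots,T$ of a *bandit GEQ* problem has three steps:

1. the adversary, knowing the past, commits to $\ell_t\in\mathcal L(L,h,\kappa)$;
2. the learner, without seeing $\ell_t$, draws $\theta_t\in\mathbb R^d$;
3. the learner is told the number $\ell_t(\theta_t)$.

As usual for bandits, the adversary does not see the current draw. The error is

$$\Phi_G=\Big\|\sum_{t=1}^T\nabla\ell_t(\theta_t)\Big\|.$$

The *reach* of an algorithm is the supremum over adversaries of $\frac1{hT}\sum_t\mathbb E\|\theta_t\|$. Let $\mathcal E$ be the minimax value of $\mathbb E\Phi_G$ over randomized algorithms that know $d,T,L,h,\kappa$. Let $\mathcal E(r)$ be the same value over algorithms of reach at most $r$.

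### 1.3 Rates

Put $\tau=\min\{1,d^2/T\}$, and define

$$\varepsilon_*=\min\{\tau^{1/3},(\kappa\tau)^{2/5}\},\qquad R_*=\varepsilon_*^{-1/2},\qquad \varepsilon(R)=\min\Big\{\Big(\frac{\tau}{R^2}\Big)^{1/4},\Big(\frac{\kappa\tau}{R}\Big)^{1/3}\Big\}.$$

The function $R^2\varepsilon(R)=\min\{(R\tau^{1/6})^{3/2},(R(\kappa\tau)^{1/5})^{5/3}\}$ is increasing and equals one at $R_*$. In particular, $\varepsilon(R_*)=\varepsilon_*$. From now on, fix $R\in[1,R_*]$ and write

$$\varepsilon=\varepsilon(R),\qquad\rho=\max\{R\varepsilon,1/\kappa\},\qquad\delta=\sqrt{\rho R\varepsilon}.$$

The definition of $\varepsilon$ says that $\max\{\varepsilon^4R^2,\varepsilon^3R/\kappa\}=\tau$. Hence

$$R^2\varepsilon\le1,\qquad R\varepsilon\le\delta\le\rho\le1,\qquad\varepsilon^2\delta^2=\tau,\qquad\delta^2\le\min\{\delta,\kappa\delta^2\}\le R\varepsilon.\tag{2}$$

## 2 Reductions

We give two reductions. The first solves bandit GEQ using an ordinary RM algorithm. The second uses any bandit GEQ algorithm to estimate a hidden parameter, which yields a matching lower bound. Rescaling decisions and losses lets us choose $L$ and $h$ freely in each argument. It preserves $\kappa$, reach, and $\Phi_G/L$.

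### 2.1 Reducing bandit GEQ to RM

With gradient feedback, Lee et al. (2026) play a point outside $\mathbb B(h)$ in the direction proposed by an RM algorithm. A bandit learner must perturb this point to estimate the gradient, and the perturbation lets the adversary push the gradient sum outward. Playing farther away weakens that push, but permits larger losses and hence noisier estimates.

Algorithm 1 resolves this by drawing the distance at random. For a suitable law, a large loss forces a large expected gradient in the proposed direction, and that gradient pays for the noise.

> **Algorithm 1** Bandit GEQ from RM
>
> **Require:** norm-adaptive RM algorithm $\mathcal A_R$; parameters $h,R,\delta$
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Set $z_t=\mathcal A_R(\hat g_1,\dots,\hat g_{t-1})$ and $u_t=z_t/\|z_t\|$ (any unit vector if $z_t=0$)
> 2. Independently draw $\xi_t\sim N(0,I/d)$ and $s_t>0$ with density $se^{-s^2/2}$
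> 3. Play $\theta_t=h\big[\big(2+s_tR\sqrt{\|z_t\|}\,\big)u_t+\delta\xi_t\big]$
> 4. Observe $\ell_t(\theta_t)$ and set $\hat g_t=\frac d{h\delta}\,\ell_t(\theta_t)\,\xi_t$
>
> **end for**

**Lemma 1.** *Fix $\ell\in\mathcal L(1,1,\kappa)$ and $z\in\mathbb B(1)$. Generate $\theta$ and $\hat g$ as in one round of Algorithm 1. Put $\bar g=\mathbb E\nabla\ell(\theta)$ and $\Gamma=\langle\bar g,z\rangle+6\varepsilon$. Then*

$$\mathbb E\hat g=\bar g,\qquad\Gamma\ge0,\qquad\mathbb E\|\hat g\|^2\le\frac{d^2}{\delta^2}\big(4R^2\Gamma+100\big).$$

*Proof.* The first claim is Gaussian integration by parts, conditionally on $s$.

For the second, let $F(r)=\mathbb E\ell(ru+\delta\xi)$, so that $|F'|\le1$. Fix $r\ge2$ and write $\vartheta=ru+\delta\xi$. Then

$$rF'(r)=\mathbb E\langle\nabla\ell(\vartheta),\vartheta\rangle-\delta\,\mathbb E\langle\nabla\ell(\vartheta),\xi\rangle.$$

By restorativity, the first expectation is at least $-\mathbb P(\|\vartheta\|<1)\ge-\mathbb P(\delta\|\xi\|>1)\ge-\delta^2$. The second expectation is at most one. It is also at most $\kappa\delta$, because subtracting $\nabla\ell(ru)$ from $\nabla\ell(\vartheta)$ does not change it. Thus (2) gives $F'(r)\ge-2R\varepsilon/r$, and therefore $|F'(r)|\le F'(r)+4R\varepsilon/r$.

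Let $\lambda=R\sqrt{\|z\|}\le R$. We have $\lambda^2\,\mathbb EF'(2+\lambda s)=R^2\langle\bar g,z\rangle$ and $\mathbb E[1/s]=\sqrt{\pi/2}<3/2$. Consequently,

$$\lambda^2\,\mathbb E|F'(2+\lambda s)|\le R^2\langle\bar g,z\rangle+4R\varepsilon\lambda\,\mathbb E[1/s]\le R^2\Gamma.\tag{3}$$

In particular, $\Gamma\ge0$.

For the third claim, let $\Delta(s)=F(2+\lambda s)-F(2)$, so that $|\Delta(s)|\le\lambda s$. Integrating by parts and applying (3),

$$\mathbb E\Delta(s)^2=\int_0^\infty2\Delta(s)\,\lambda F'(2+\lambda s)\,e^{-s^2/2}\,ds\le2\lambda^2\,\mathbb E|F'(2+\lambda s)|\le2R^2\Gamma.$$

Since $|F(2)|\le4$ and $|\ell(\theta)-F(2+\lambda s)|\le\|\xi\|+1$, we have $|\ell(\theta)|\le|\Delta(s)|+5+\|\xi\|$. Finally, $s$ and $\xi$ are independent, $\mathbb E\|\xi\|^2=1$, and $\mathbb E\|\xi\|^4\le3$. Hence

$$\mathbb E\big[\ell(\theta)^2\|\xi\|^2\big]\le2\,\mathbb E\Delta(s)^2+2(5+\sqrt3)^2\le4R^2\Gamma+100.\qquad\square$$

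**Lemma 2.** *Suppose $T\ge d^2$. Algorithm 1 has reach at most $5R$, and against every adversary it satisfies $\mathbb E\Phi_G\le63LT\varepsilon$.*

*Proof.* Take $L=h=1$, noting that (1) is homogeneous in the vectors $g_t$. The reach is at most $2+R\sqrt{\pi/2}+\delta\le5R$.

Apply Lemma 1 conditionally on the past and on $\ell_t$, obtaining $\bar g_t$ and $\Gamma_t$. Put $X=\mathbb E\sum_t\Gamma_t\ge0$ and $Q=\mathbb E\sum_t\|\hat g_t\|^2$. By (2), $d/\delta=\varepsilon\sqrt T$, so

$$\sqrt Q\le2R\varepsilon\sqrt{TX}+10T\varepsilon.$$

Taking expectations in (1) gives $\mathbb E\|\sum_t\hat g_t\|\le6T\varepsilon-X+3\sqrt Q$. The sequences $\hat g_t-\bar g_t$ and $\nabla\ell_t(\theta_t)-\bar g_t$ are martingale differences. Their sums have second moments at most $Q$ and $T$, respectively. Therefore

$$\begin{aligned}\mathbb E\Phi_G&\le6T\varepsilon-X+4\sqrt Q+\sqrt T\\&\le46T\varepsilon+\big(8R\varepsilon\sqrt{TX}-X\big)+\sqrt T\\&\le46T\varepsilon+16R^2\varepsilon^2T+\sqrt T.\end{aligned}$$

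The result follows from $R^2\varepsilon\le1$ and $\varepsilon\sqrt T=d/\delta\ge1$. $\square$

### 2.2 Reducing estimation to bandit GEQ

Suppose $d\ge2$. Let $n=d-1$ and write $\theta=(x,y)\in\mathbb R^n\times\mathbb R$. The hidden parameter $\sigma$ lies in the cube $\Sigma=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$. Thus $\|\sigma\|\le1/2$, and $\Sigma$ has diameter one. Set

$$p=10^{-8}\varepsilon,\qquad\alpha=10^{-5}\frac\rho R,\qquad\nu=\frac p\alpha=10^{-3}\frac{\delta^2}{\rho^2}\le10^{-3},\qquad\chi=\mathbf 1\{R=R_*\}.$$

Let $H$ be the Huber function, with $H(w)=\|w\|$ for $\|w\|\ge\rho$ and $H(w)=(\|w\|^2+\rho^2)/(2\rho)$ otherwise. Abbreviate $v=\rho+\alpha y$ and $m=\sqrt{\rho^2+\alpha^2y^2}$, and define

$$\begin{aligned}A(\theta)&=H(x,v)-v,\\ U_\sigma(\theta)&=\sqrt{\delta^2+\|x+\delta\sigma\|^2},\\ V_\sigma(\theta)&=\sqrt{m^2+\|x+\alpha y\sigma\|^2}-\sqrt{m^2+\|\alpha y\sigma\|^2}+2m,\\ W(\theta)&=\sqrt{1+\|\theta\|^2}.\end{aligned}$$

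Let $\beta_t\sim\mathrm{Bernoulli}(p)$, and let $Z_t$ have density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$, all independently. The losses are

$$\ell_t=A+p(U_\sigma+W)+Z_t+\beta_t\big(\chi V_\sigma+(1+Z_t)W\big).\tag{4}$$

For fixed $\sigma$ they are i.i.d., with mean $\bar\ell_\sigma=A+p(U_\sigma+\chi V_\sigma+2W)$.

Each term has a separate role. The $y$-derivative of $A$ is never positive, and the other terms can cancel only $O(p)$ of it per round. This confines a successful learner to a narrow funnel around the $y$-axis. Inside the funnel, the $x$-gradient depends on $\sigma$, through $U_\sigma$ near the origin and through $V_\sigma$ far from it. Balancing that gradient therefore amounts to estimating $\sigma$, which the noise prevents.

**Lemma 3.** *Every realization of (4) is convex and belongs to $\mathcal L(7,1,\kappa)$. Moreover, $|\partial_yV_\sigma|\le1$.*

*Proof.* The function $H$ is convex and satisfies $H(w)\ge\|w\|$. Its gradient $w/\max\{\rho,\|w\|\}$ is $1/\rho$-Lipschitz. So $A$ is convex, with $A\ge0=A(0)$. The functions $U_\sigma$ and $W$ are convex because they are norms of affine maps.

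Let $M\theta=(x+\alpha y\sigma,\alpha y)$ and $k=1+\|\sigma\|^2\in[1,5/4]$. Then

$$V_\sigma=\sqrt{\rho^2+\|M\theta\|^2}+\Big(2\sqrt{\rho^2+\alpha^2y^2}-\sqrt{\rho^2+k\alpha^2y^2}\Big).$$

The first term is convex, with Hessian norm at most $(1+2\alpha)^2/\rho$. The second derivative of the bracket is

$$\alpha^2\rho^2\big[2(\rho^2+\alpha^2y^2)^{-3/2}-k(\rho^2+k\alpha^2y^2)^{-3/2}\big]\in[0,\,2\alpha^2/\rho].$$

Thus $V_\sigma$ is convex. Being even, it is minimized at the origin. Also $\|\nabla_xV_\sigma\|\le1$ and $|\partial_yV_\sigma|\le(2\sqrt k+2)\alpha\le1$. Using $p/\delta\le10^{-8}$, we obtain the following upper bounds.

| Term | Gradient norm | Lipschitz constant of gradient | Magnitude at $0$ |
|---|---|---|---|
| $A+Z_t$ | $2$ | $1/\rho$ | $1$ |
| $p(U_\sigma+W)$ | $1$ | $1$ | $1$ |
| $V_\sigma$ | $2$ | $2/\rho$ | $2$ |
| $(1+Z_t)W$ | $2$ | $2$ | $2$ |

Since $1\le1/\rho\le\kappa$, only restorativity remains. The functions $A,V_\sigma,W$ are minimized at the origin, and $U_\sigma(\theta)-U_\sigma(0)\ge\delta(1-\sqrt k)\ge-1/8$. For $\|\theta\|\ge1$, convexity then gives

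$$\langle\nabla\ell_t(\theta),\theta\rangle\ge\ell_t(\theta)-\ell_t(0)\ge p\big(\sqrt2-1-\tfrac18\big)>0.\qquad\square$$

We measure departure from the funnel by

$$q(\theta)=-\frac{\partial_yA(\theta)}\alpha=1-\frac vD\ge0,\qquad\text{where } D=\max\big\{\rho,\sqrt{\|x\|^2+v^2}\big\}.$$

Since $\|x\|^2+v^2\le D^2\le\|x\|^2+2m^2$, we have $q\ge\frac12(1-v^2/D^2)\ge\|x\|^2/(2\|x\|^2+4m^2)$. This implies

$$\min\{4,\|x\|^2/m^2\}\le12q.\tag{5}$$

Since $v/D\le\max\{v,0\}/\rho$, we also have

$$y\le0\implies q\ge\min\{1,\alpha|y|/\rho\}\ge\alpha|y|/m.\tag{6}$$

Given decisions $\theta_t=(x_t,y_t)$, define

$$G(\sigma)=\sum_{t=1}^T\nabla\bar\ell_\sigma(\theta_t),\qquad\hat\sigma\in\arg\min_{\sigma'\in\Sigma}\|G(\sigma')\|,$$

with ties broken lexicographically. The estimator $\hat\sigma$ depends only on the decisions.

**Lemma 4.** *For every $\theta_1,\dots,\theta_T$ and every $\sigma\in\Sigma$,*

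$$\alpha\sum_{t=1}^Tq(\theta_t)\le3pT+\|G(\sigma)\|.\tag{7}$$

*Suppose further that either $\chi=1$, or at most $T/20$ rounds have $\alpha|y_t|>\rho$. Then*

$$\|\hat\sigma-\sigma\|\le\frac{20\|G(\sigma)\|}{pT}.\tag{8}$$

*Proof.* Summing $\partial_y\bar\ell_\sigma\le-\alpha q+3p$ over the rounds proves (7). Inequality (8) is immediate if $\|G(\sigma)\|>pT$, because $\Sigma$ has diameter one. Otherwise, (7) gives $\sum_tq(\theta_t)\le4\nu T$. We show that the $x$-component $G^x$ of $G$ is then strongly monotone on $\Sigma$.

Let $\Psi_a(w)=w/\sqrt{a^2+\|w\|^2}$, and let $K_a(w)$ be its Jacobian. This matrix is symmetric and satisfies

$$0\preceq K_a(w)\preceq\frac Ia,\qquad K_a(w)\succeq\frac I{2^{3/2}a}\quad\text{if }\|w\|\le a.\tag{9}$$

At any $\sigma'\in\Sigma$, the Jacobian of $G^x$ is $p\sum_tJ(\theta_t)$, where

$$J(\theta)=\delta K_\delta(x+\delta\sigma')+\chi\,\alpha y\,K_m(x+\alpha y\sigma').$$

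The first term is positive semidefinite. By (6) and (9), the second is at least $-q(\theta)I$.

At least $T/2$ rounds have $q\le8\nu$. On these rounds, (5) gives $\|x\|^2\le96\nu m^2$, and there are two cases.

- Suppose $\alpha|y|\le\rho$. Then $\|x\|^2\le192\nu\rho^2\le\delta^2/4$, so $\|x+\delta\sigma'\|\le\delta$. By (9), the first term of $J$ is at least $I/4$.
- Suppose $\alpha|y|>\rho$. Then (6) forces $y>0$, so $\alpha y\ge m/\sqrt2$. Also $\|x\|\le m/2$, so $\|x+\alpha y\sigma'\|\le m$. If $\chi=1$, the second term of $J$ is at least $I/4$.

Under either hypothesis of the lemma, $J\succeq(\frac14-q)I$ on at least $9T/20$ rounds, and $J\succeq-qI$ on the rest. Thus

$$\sum_tJ(\theta_t)\succeq\Big(\frac9{80}-4\nu\Big)TI\succeq\frac T{10}I.$$

Integrating along the segment from $\sigma$ to $\hat\sigma$ gives

$$\frac{pT}{10}\|\hat\sigma-\sigma\|\le\|G(\hat\sigma)-G(\sigma)\|\le2\|G(\sigma)\|.\qquad\square$$

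**Lemma 5.** *Draw the coordinates of $2\sqrt n\,\sigma$ independently from $\varphi$, and run any bandit GEQ algorithm on (4). If $\chi=0$, assume that its reach is at most $5R$. Then*

$$\mathbb E\Phi_G\ge\frac{pT}{2000}-4\sqrt{pT}.$$

*Proof.* Given $\sigma$ and $\theta_t$, the random part of $\nabla\ell_t(\theta_t)$ has norm at most $4\beta_t$. Hence $\sum_t\nabla\ell_t(\theta_t)-G(\sigma)$ is a martingale sum with second moment at most $16pT$. It suffices to prove that $\mathbb E\|G(\sigma)\|\ge pT/2000$. We may assume $\mathbb E\|G(\sigma)\|\le pT$, in which case (7) gives

$$\alpha\,\mathbb E\sum_tq(\theta_t)\le4pT.\tag{10}$$

We use the van Trees argument (see Gill and Levit, 1995), written out here for adaptive observations. The observation at round $t$ is $o_t=\mu_t(\sigma)+c_tZ_t$, where

$$\mu_t(\sigma)=\big[A+p(U_\sigma+W)+\beta_t(\chi V_\sigma+W)\big](\theta_t),\qquad c_t=1+\beta_tW(\theta_t).$$

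Condition on $\beta_1,\dots,\beta_T$ and the learner's random seed. Each $\theta_t$ is then a function of the earlier observations, and $(\sigma,o_1,\dots,o_T)$ has density

$$P=P_0(\sigma)\prod_{t=1}^T\frac1{c_t}\,\varphi\Big(\frac{o_t-\mu_t(\sigma)}{c_t}\Big),$$

where $P_0$ is the prior. As a function of $\sigma$, this density is $C^1$ and vanishes on $\partial\Sigma$, and its gradient vanishes wherever it does. Integration by parts in $\sigma$ gives $\mathbb E\langle\hat\sigma-\sigma,\nabla_\sigma\log P\rangle=n$. By Cauchy–Schwarz,

$$\mathbb E\|\hat\sigma-\sigma\|^2\cdot\mathbb E\|\nabla_\sigma\log P\|^2\ge n^2.\tag{11}$$

Let $\psi=-\varphi'/\varphi$, so that $\psi(Z_t)$ has mean zero and variance $\pi^2$. We have

$$\nabla_\sigma\log P=\nabla\log P_0(\sigma)+\sum_t\psi(Z_t)\frac{\nabla_\sigma\mu_t}{c_t}.$$

These terms are orthogonal in $L^2$, since $Z_t$ is independent of $\sigma$, the seed, all the $\beta_i$, and $Z_1,\dots,Z_{t-1}$. Thus

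$$\mathbb E\|\nabla_\sigma\log P\|^2=4\pi^2n^2+\pi^2\,\mathbb E\sum_t\frac{\|\nabla_\sigma\mu_t\|^2}{c_t^2}.\tag{12}$$

Now $\|\nabla_\sigma U_\sigma\|\le\delta$ and $\nabla_\sigma V_\sigma=\alpha y\,[\Psi_m(x+\alpha y\sigma)-\Psi_m(\alpha y\sigma)]$. The map $\Psi_m$ is bounded by one and is $1/m$-Lipschitz. Using $|y|\le W$ and (5),

$$\|\nabla_\sigma V_\sigma\|^2/W^2\le\alpha^2\min\{4,\|x\|^2/m^2\}\le12\alpha^2q.$$

Since $\beta_t$ is independent of $\theta_t$, (10) yields

$$\mathbb E\sum_t\frac{\|\nabla_\sigma\mu_t\|^2}{c_t^2}\le2Tp^2\delta^2+24\chi p\alpha^2\,\mathbb E\sum_tq(\theta_t)\le Tp^2(2\delta^2+96\chi\alpha).$$

If $\chi=1$, then $R^2\varepsilon=1$, so $\alpha=10^{-5}\delta^2$. For either value of $\chi$, the last display is therefore at most

$$3Tp^2\delta^2=3\cdot10^{-16}\,T\tau\le n^2,$$

where we used (2) and $T\tau\le d^2\le4n^2$. By (11) and (12), $\mathbb E\|\hat\sigma-\sigma\|^2\ge1/(5\pi^2)\ge1/50$.

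If $\chi=1$, the hypothesis of (8) always holds. If $\chi=0$, note that $\alpha|y_t|>\rho$ means $|y_t|>10^5R$. By the reach bound, the expected number of such rounds is at most $5\cdot10^{-5}T$. So the hypothesis fails with probability at most $10^{-3}$. Because $\|\hat\sigma-\sigma\|\le1$, in both cases

$$\frac1{50}\le\mathbb E\|\hat\sigma-\sigma\|\le\frac{20\,\mathbb E\|G(\sigma)\|}{pT}+10^{-3}.$$

This gives $\mathbb E\|G(\sigma)\|\ge pT/2000$. $\square$

### 2.3 Known results

Two facts about RM complete the argument.

**Proposition 1** (see Orabona, 2019). *Projected online gradient descent on $\mathbb B(1)$, with step sizes $\eta_t=(2/\sum_{i\le t}\|g_i\|^2)^{1/2}$ and no update when $g_t=0$, is norm-adaptive.*

**Proposition 2** (Lattimore, 2020, Theorem 1). *For each $d$ and $T$, there is a bandit RM algorithm on $\mathbb B(1)\subseteq\mathbb R^d$ with $\mathbb E\Phi_R\le Cd^{5/2}\sqrt T\log(2T)$ on every fixed sequence of convex losses with values in $[0,1]$. Here $C$ is universal.*

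Bakhtiari et al. (2026) improve the dependence on $d$ in Proposition 2, though we do not need this.

GEQ and restorativity are due to Angelopoulos et al. (2025). Later work treats constraints (Zhang et al., 2026), momentum (Romano et al., 2026), and distribution drift (Ge and Tibshirani, 2026). We know of no earlier bounds for GEQ from loss values. The exponent $2/3$ also arises in approachability with limited feedback, for finite games (Kwon and Perchet, 2017) and for games equipped with a bounded unbiased payoff estimator (Niazadeh et al., 2021). Bandit GEQ comes with neither structure, and lower bounds for general games need not hold for gradients of restorative losses.

Several of our tools are borrowed. The one-point gradient estimator comes from Flaxman et al. (2005); see Nesterov and Spokoiny (2017) for Gaussian smoothing. Cutkosky et al. (2023) and Zhang and Cutkosky (2024) use random scaling to relate nonconvex function values to gradients. Lemma 1 is a second-moment use of that idea, and Lemma 2 is a self-bounding argument in the manner of Srebro et al. (2010). The scale $d^2/T$ is familiar from Shamir (2013). The funnel is related in spirit to the tube in the regret lower bounds of Rajaraman and Han (2026), although our funnel is known to the learner.

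### 2.4 Bandit GEQ and bandit RM are not equivalent

The two reductions combine to give the minimax error, and the separation follows from it.

**Theorem 6.** *There is a universal constant $c>0$ such that, for all $d\ge2$, $T\ge1$, $L,h>0$, and $\kappa\in[1,\infty]$,*

$$cLT\varepsilon_*\le\mathcal E\le63LT\varepsilon_*,\qquad\text{where }\ \varepsilon_*=\min\Big\{1,\ \Big(\frac{d^2}T\Big)^{1/3},\ \Big(\frac{\kappa d^2}T\Big)^{2/5}\Big\}.$$

*Moreover, for every $R\in[1,R_*]$,*

$$cLT\varepsilon(R)\le\mathcal E(5R)\le63LT\varepsilon(R).$$

*Both lower bounds hold against adversaries that draw convex losses i.i.d.*

*Proof.* If $T\ge d^2$, the upper bounds follow from Lemma 2 and Proposition 1, taking $R=R_*$ for the first. If $T<d^2$, then $R_*=\varepsilon_*=1$, and always playing the origin suffices.

For the lower bounds, take $L=7$ and $h=1$. By Lemmas 3 and 5, for each admissible algorithm there is a $\sigma$ for which the losses (4) force $\mathbb E\Phi_G\ge pT/2000-4\sqrt{pT}$. When $R=R_*$, this requires no bound on reach. If $pT\ge16000^2$, the error is at least $pT/4000$.

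If $pT<16000^2$, use instead the losses $2W(\theta)\pm y$ with independent fair signs. These are convex and lie in $\mathcal L(7,1,\kappa)$; restorativity holds because $2\|\theta\|^2/W\ge\sqrt2\|\theta\|$ for $\|\theta\|\ge1$. Conditioning on everything except the last sign gives $\mathbb E\Phi_G\ge1\ge pT/16000^2$. As $p=10^{-8}\varepsilon(R)$, both lower bounds follow. $\square$

**Theorem 7.** *Fix $d\ge2$, and let $\mathcal C$ be the set of convex losses in $\mathcal L(L,h,\kappa)$. Under bandit feedback, for every $T$ and with universal constants $c,C>0$:*

1. *some algorithm has expected regret at most $CLh\,d^{5/2}\sqrt T\log(2T)$, relative to the best point of $\mathbb R^d$, on every fixed sequence from $\mathcal C$;*
2. *every algorithm has expected GEQ error at least $cLT^{3/5}$ on some fixed sequence from $\mathcal C$, and at least $cLT^{2/3}$ if $\kappa=\infty$.*

*In particular, no reduction transfers the rate of bandit RM to bandit GEQ, even for smooth convex losses in the plane.*

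*Proof.* A sum of losses from $\mathcal C$ is restorative, so it has a minimizer in $\mathbb B(h)$. On this ball, each loss lies in $[-2Lh,2Lh]$. The first claim is thus Proposition 2 after rescaling. The second follows from Theorem 6, since a lower bound for randomly drawn losses also holds for some realization of them. $\square$

We close with three consequences of the analysis.

**The learner must travel far.** With gradient feedback, the reduction of Lee et al. (2026) attains rate $\sqrt T$ without leaving $\mathbb B(\max\{1,2h\})$. Under bandit feedback, with $L=1$ and $T\ge d^2$, Theorem 6 gives the following orders.

| Losses | Error with constant reach | Optimal error | Reach needed for optimal error |
|---|---|---|---|
| Lipschitz ($\kappa=\infty$) | $d^{1/2}T^{3/4}$ | $d^{2/3}T^{2/3}$ | $(T/d^2)^{1/6}$ |
| Smooth ($\kappa=1$) | $d^{2/3}T^{2/3}$ | $d^{4/5}T^{3/5}$ | $(T/d^2)^{1/5}$ |

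The reach in the last column is $R_*$. It is necessary up to a constant because $\varepsilon(R)\ge(R_*/R)^{1/3}\varepsilon_*$.

**The $T^{2/3}$ rate needs no prior knowledge.** Algorithm 1 never uses $L$. To remove $h$ and $T$, restart it on epochs of length $2^k$, with $\kappa=\infty$ and with $2^k$ in place of $h$. Epochs with $2^k<h$ contain at most $2h$ rounds in total. The upper bound of Theorem 6 applies to each later epoch and, by the same proof, to any initial segment of it. Summing gives error $O(L(dT)^{2/3}+Lh)$ for every $T$.

**The separation begins at $d=2$.** Let $d=1$ and $L=h=1$. Choose $u_t\in\{-1,1\}$ with $u_tz_t\ge0$, play $\theta_t=u_t(2+Z_t)$ with $Z_t\sim\varphi$, and feed $\hat g_t=u_t\psi(Z_t)\ell_t(\theta_t)$ to $\mathcal A_R$. Integration by parts shows that $\hat g_t$ and $\ell_t'(\theta_t)$ have the same conditional mean. Also $\mathbb E\hat g_t^2\le16\pi^2$, and restorativity gives $z_t\ell_t'(\theta_t)\ge0$. The argument of Lemma 2 then yields $\mathbb E\Phi_G\le(16\pi+1)\sqrt T$.
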